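# A Spin-Glass Transition in Weakly Driven Random-Matrix Quantum Control Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that many-body quantum control landscapes turn glassy beyond a critical protocol duration $T$. We prove such a transition for drift and control Hamiltonians drawn from the Gaussian unitary ensemble of large dimension $d$. The drive is weak: its amplitude $g$ vanishes at fixed $g^2T$, the time steps are long, and $T$ stays below the Heisenberg time. When the number $N$ of control variables is smaller than $d$ by a polylogarithmic factor, the optimal fidelity is of order $N/d$ and is given by the Parisi formula of an explicit mixed $p$-spin model. In this regime, protocols of fixed power undergo a third-order transition at $T_g=16/(9\pi g^2)$. Below $T_g$, all barriers are negligible compared with the optimal fidelity. Above $T_g$, exponentially many traps are separated by barriers comparable to it. For bang-bang protocols and large $g^2T$ we treat all $N=O(d)$, where $N\propto d$ requires a slowly growing number of control fields. The optimal infidelity is then $2^{-N/d}$, up to an arbitrarily small relative error in the exponent, and exponentially many traps lie between this value and its square root.

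## I. INTRODUCTION

Preparing a quantum state with a shaped pulse is an optimization problem in many variables. Its difficulty is governed by the control landscape, the infidelity regarded as a function of the protocol. With unlimited resources, most landscapes are expected to be free of traps [1]. Traps are nevertheless known in particular systems and under constraints [2,3], and simulations reveal sharp control landscape phase transitions as the protocol duration varies [4].

Among these, the glass transition reported by Day *et al.* [5] matters most for optimization. In an Ising chain under bang-bang control, they found evidence for exponentially many local minima separated by extensive barriers. Beato, Patil, and Bukov [6] began an analytical theory by expanding the landscape as a classical spin model in the control variables. They concluded that their one- and two-qubit examples are not glassy, and left the many-body case open. They also suggested that Hamiltonians from the Gaussian unitary ensemble (GUE) might produce a classical spin glass.

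In this work, we solve the GUE model at large Hilbert space dimension $d$ and weak drive, in the regimes specified in Sec. II. To our knowledge, this gives the first proof of a glass transition at a critical protocol duration.

First, we identify the spin model. For $N$ control variables, with $N$ polylogarithmically smaller than $d$, it is a mixed $p$-spin glass. The order $p$ counts the transitions induced by the drive, so longer protocols produce interactions among more spins (Theorem 1).

Second, in the same regime and for protocols of fixed power, we locate the glass transition exactly. Extensive barriers are absent below it and separate exponentially many traps above it (Theorem 2).

Third, for sufficiently long bang-bang protocols, we show that the glass persists at high fidelity, provided the number of control fields grows slowly with $d$. The optimum attains the counting bound underlying the information-theoretic limit of Ref. [7], and the traps are stable against an extensive number of flips (Theorem 3).

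The closest earlier results on glassiness are those of Anschuetz and Kiani [8], who relate randomized variational circuits to Wishart fields and compute expected numbers of local minima. Overlaps attainable with a random state are bounded in Ref. [9], and control times of generic systems are studied in Ref. [10].

Our dynamical input is the golden-rule decay of the Loschmidt echo, which is familiar in random matrix theory [11–13]. We need it simultaneously for exponentially many protocols, and obtain it by combining diagrammatic bounds in the style of Spohn [14] with interpolation in the style of Ref. [15]. From spin-glass theory we use the Parisi formula [16,17] and topological trivialization [18]. Separated near-optimal states are known for even mixtures [19]. Our mixture has odd terms, a field, and a free phase, so we prove the statements we need, using the Guerra–Talagrand method [20].

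Section II defines the model, and Sec. III derives the effective spin glass. Sections IV and V treat fixed-power and bang-bang protocols. Section VI discusses the results and their limits. Three technical proofs are given in the appendices.

## II. A RANDOM-MATRIX MODEL FOR CONTROL LANDSCAPES

Consider the control problem
$$
H(t)=H_0+\frac{g}{\sqrt K}\sum_{\mu=1}^K s_\mu(t)V_\mu ,\qquad t\in[0,T]. \tag{1}
$$
Here $H_0,V_1,\dots,V_K$ are independent $d\times d$ GUE matrices with entries of variance $1/d$. The case $K=1$ is the model suggested in Ref. [6]. We write $n=\log_2 d$ for the number of qubits and $\operatorname{tr}$ for the normalized trace. The limiting density of states is
$$
\rho(\omega)=\frac{\gamma(\omega)}{2\pi},\qquad \gamma(\omega)=\sqrt{4-\omega^2},\qquad |\omega|\le2 .
$$

Protocols are constant on time steps of length $\tau$, so a protocol is a vector $s\in\mathbb R^N$ with $N=KT/\tau$. We use the overlap $R(s,s')=s\cdot s'/N$ and the norm $\|s\|^2=R(s,s)$. The fixed-power and bang-bang families are
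$$
\mathcal S=\{s:\|s\|=1\},\qquad \mathcal B=\{\pm1\}^N\subset\mathcal S .
$$
With $U_s$ the evolution operator and $\psi_s=U_s\psi_0$, the fidelity and infidelity are
$$
F[s]=|\langle\psi_*|\psi_s\rangle|^2,\qquad I[s]=1-F[s].
$$

We keep the rescaled duration $\theta=g^2T>0$ fixed and use two regimes.

**(A)** $d,N,\tau\to\infty$ and $T\sqrt n/d\to0$.

**(B)** In addition to (A), $\tau\ge n^4$ and $N,T\le d/n^4$.

In these units the Heisenberg time is of order $d$. "With high probability" (w.h.p.) means with probability tending to one. Constants may depend on fixed parameters such as $\theta$, but never on $d,N,K,\tau$.

The states $\psi_0,\psi_*$ may be *any deterministic orthogonal pair*, or independent Haar-random vectors. It suffices to treat the second case. Indeed, by unitary invariance, the first case is equivalent to orthogonalizing a Haar vector $\psi_*$ against a Haar vector $\psi_0$. This changes $\sqrt{F[s]}$ by $o(\sqrt{N/d})$ w.h.p., uniformly in $s$. Our conclusions will follow from inequalities that tolerate such an error.

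## III. THE EFFECTIVE SPIN GLASS

### A. Echo between two protocols

Define $m_k(x)$ for $x\geq0$ by
$$
m_k'=-\frac k2\Big(m_k+\sum_{l=1}^{k-1}m_lm_{k-l}\Big),\qquad m_k(0)=1. \tag{2}
$$
These are the moments of free unitary Brownian motion [21]. We have $m_1=e^{-x/2}$ and, by induction, $m_k$ is $e^{-kx/2}$ times a polynomial. Set
$$
\xi_k(R)=\int d\omega\,\rho(\omega)\,m_k\big(2\theta\gamma(\omega)(1-R)\big).
$$

**Proposition 1.** *Assume (A) and fix $k\geq1$. For any deterministic finite set $\mathcal N\subset\mathcal S$, the quantity*
$$
\max_{s,s'\in\mathcal N}\big|\operatorname{tr}(U_{s'}^\dagger U_s)^k-\xi_k(R(s,s'))\big|
$$
*is, in probability, of order at most $\tau^{-1/3}+T\sqrt n/d+\sqrt{T\log|\mathcal N|}/d$.*

The proof is in App. A. The case $k=1$ defines the mixture
$$
\xi(R)=\int d\omega\,\rho\,e^{-\theta\gamma(1-R)}=\sum_{p\ge0}c_pR^p,\qquad
c_p=\int d\omega\,\rho\,e^{-\theta\gamma}\frac{(\theta\gamma)^p}{p!}. \tag{3}
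$$
Thus $c_p$ is the Poisson probability of $p$ transitions at the golden-rule rate $g^2\gamma(\omega)$, averaged over energy. The function $\xi$ is convex on $\mathbb R$, and
$$
\xi'(1)=\frac{16\theta}{3\pi},\quad \xi''(1)=3\theta^2,\quad \xi'''(1)=\frac{256\theta^3}{15\pi},\quad \xi''''(1)=10\theta^4. \tag{4}
$$

### B. Optimal fidelity

Let $X$ be the centered Gaussian field on $\mathcal S$ with covariance $\xi(R)/N$. It is the energy density of a mixed $p$-spin glass. For $\mathcal X=\mathcal B$ or $\mathcal S$, the maximum of $X$ over $\mathcal X$ converges to a constant $E_{\mathcal X}(\theta)$, the zero-temperature limit of the Ising or spherical Parisi formula [16,17].

**Theorem 1.** *Assume (B). For $\mathcal X=\mathcal B$ and for $\mathcal X=\mathcal S$,*
$$
\frac{2d}{N}\max_{s\in\mathcal X}F[s]\to E_{\mathcal X}(\theta)^2\quad\text{in probability.}
$$

We prove this through a comparison that also transfers geometric information. Write $\psi_*=z/|z|$, where the entries of $z\in\mathbb C^d$ have independent standard Gaussian real and imaginary parts. Then
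$$
F[s]=(1+o(1))\frac N{2d}|Z(s)|^2,\qquad Z(s)=\frac{\langle z|\psi_s\rangle}{\sqrt N}, \tag{5}
$$
with a prefactor independent of $s$. We compare $Z$ with $Z_\infty=X+iX'$, where $X'$ is an independent copy of $X$. Each field $X_\varphi=\operatorname{Re}(e^{-i\varphi}Z_\infty)$ has the law of $X$.

Let $\mathcal N$ be the union of $\mathcal B$ and a $d^{-2}$-net of $\mathcal S$, with $\log|\mathcal N|\le CnN$.

**Lemma 1.** *Assume (B). Let $\mathcal M(Z)$ be built from real affine functions of $(Z(s))_{s\in\mathcal N}$ by a bounded number of nested maxima and minima, each over at most $e^{CnN}$ terms. Suppose the linear coefficients of each affine function have $\ell^1$ norm at most $C$. Then $\mathcal M(Z)-\mathcal M(Z_\infty)\to0$ in probability, uniformly in the constant terms.*

*Proof.* For a fixed unitary $W$, concentration on the sphere gives
$$
\mathbb P\big(|\langle\psi_0|W|\psi_0\rangle-\operatorname{tr}W|>x\big)\le Ce^{-cdx^2}. \tag{6}
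$$
By a union bound and Proposition 1, w.h.p. $|\langle\psi_{s'}|\psi_s\rangle-\xi(R)|\le n^{-5/4}$ for all $s,s'\in\mathcal N$. Condition on Hamiltonians and an initial state with this property. Then $Z$ is Gaussian, and the covariances of its real and imaginary parts differ from those of $Z_\infty$ by at most $n^{-5/4}/N$.

Replace every maximum or minimum by $\pm(\beta N)^{-1}\log\sum e^{\pm\beta N(\cdot)}$. This changes $\mathcal M$ by at most $Cn/\beta$. By induction on the nesting, the new function has a gradient of $\ell^1$ norm at most $C$ and a Hessian of entrywise $\ell^1$ norm at most $C\beta N$. Gaussian interpolation, as in Ref. [22], therefore gives
$$
|\mathbb E\mathcal M(Z)-\mathbb E\mathcal M(Z_\infty)|\le C(n/\beta+\beta n^{-5/4}).
$$
Take $\beta=n^{9/8}$. Both variables have variance $O(1/N)$ by Gaussian concentration. ∎

The lemma also applies to expressions containing $|Z(s)|$. Up to a relative error $O(N^{-2})$, this modulus is the maximum of $\operatorname{Re}(e^{-i\varphi}Z(s))$ over $N$ equally spaced angles.

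Nothing is lost by working on the net. W.h.p. $\max_\mu\|V_\mu\|\le3$, so Duhamel's formula gives $|\psi_s-\psi_{s'}|\le3\sqrt{\theta KT}\,\|s-s'\|$. Hence $Z$ is $Cd$-Lipschitz.

Dudley's entropy bound controls the size and oscillation of $Z_\infty$, and Lemma 1 transfers this control to $Z$. Thus, for each fixed $\delta>0$, w.h.p. both fields are bounded by $C$ and satisfy
$$
|Z(s)-Z(s')|\le\operatorname{osc}(\delta)\quad\text{for }\|s-s'\|\le\delta, \tag{7}
$$
where $\operatorname{osc}(\delta)$ is deterministic and tends to zero with $\delta$.

*Proof of Theorem 1.* For each $\varphi$, $\max_{\mathcal X}X_\varphi\to E_{\mathcal X}$. This maximum is w.h.p. $C$-Lipschitz in $\varphi$, so $\max_{\mathcal X}|Z_\infty|\to E_{\mathcal X}$. Apply Lemma 1 and Eq. (5). ∎

## IV. GLASS TRANSITION FOR FIXED-POWER PROTOCOLS

The *barrier* between $s,s'\in\mathcal S$ is
$$
\inf_{\Gamma}\max_{\Gamma}I-\max(I[s],I[s']),
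$$
where $\Gamma$ runs over continuous paths in $\mathcal S$ from $s$ to $s'$. We call a barrier extensive if it is of order $N/d$, the scale of the optimal fidelity.

**Theorem 2.** *Assume (B), restrict protocols to $\mathcal S$, and set $\theta_g=16/(9\pi)$.*

*(a) For $\theta\le\theta_g$, $E_{\mathcal S}^2=16\theta/(3\pi)$. As $\theta\to\theta_g^+$,*
$$
E_{\mathcal S}^2=\frac{16\theta}{3\pi}\Big[1-\Big(\frac{135\pi^2}{16384}+o(1)\Big)\Big(\frac\theta{\theta_g}-1\Big)^3\Big].
$$

*(b) If $\theta<\theta_g$, then for every $\epsilon>0$, w.h.p. the barrier between any two protocols is at most $\epsilon N/d$.*

*(c) If $\theta>\theta_g$, there is $c>0$ such that w.h.p. $I$ has at least $e^{cN}$ local minima with the following properties. Each has $F\le(1-c)\max_{\mathcal S}F$. Any two are at distance at least $c$ and are separated by a barrier of at least $cN/d$.*

### A. Known properties of the spherical model

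Write $E=E_{\mathcal S}$, and $E[\tilde\xi]$ for the same constant with another mixture $\tilde\xi$. The $p=0$ term of $X$ is a vanishing random constant. After a rotation, the $p=1$ term is an external field whose strength tends to $\sqrt{c_1}$. For a positive function $\phi$ on $[0,1]$, define
$$
\mathcal Q(\phi)=\frac12\Big[c_1\phi(0)+\int_0^1dq\,\Big(\xi''\phi+\frac1\phi\Big)\Big]. \tag{8}
$$
We use three results, which hold for mixtures with positive coefficients decaying faster than exponentially.

**(S1)** [17, Theorem 1, Remark 2, Proposition 1]. $E$ is the minimum of $\mathcal Q$ over continuous, concave, nonincreasing $\phi>0$. The minimizer $\phi$ is unique, and $\partial E/\partial c_1=\phi(0)/2$. It is constant if and only if $\xi''(1)\le\xi'(1)$, and then $E=1/\phi=\sqrt{\xi'(1)}$.

**(S2)** [17, Theorem 2]. For the minimizer, put $\zeta=-\phi'$ and $G(q)=\xi'(q)-\int_0^q\phi^{-2}$. Then $G(1)=0$ and $\int_q^1G\ge0$ for all $q$. Equality holds on the support of the measure $d\zeta$, which is assigned mass $\zeta(0)$ at $0$.

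**(S3)** [18, Theorem 1.6]. Suppose $\xi''(1)<\xi'(1)$. For every $\delta>0$ there is $c>0$ such that, w.h.p., the spherical gradient of $X$ has norm at least $c$ outside the $\delta$-balls around its maximizer and minimizer.

By Eq. (4),
$$
\nu:=\xi''(1)-\xi'(1)=3\theta(\theta-\theta_g).
$$

### B. Critical behavior of the optimal fidelity

*Proof of Theorem 2(a).* The first statement follows from (S1). For the second, put $\ell=\xi'(1)^{-1/2}$ and $L=\phi(0)$. Then
$$
2\mathcal Q(\phi)=\frac2\ell+\frac{(L-\ell)^2}{\ell^2L}+\int_0^1\Big[(\xi''-L^{-2})(\phi-L)+\frac{(\phi-L)^2}{L^2\phi}\Big]. \tag{9}
$$
The trial function $\ell-\frac{\ell^3}2[\nu-\xi'''(1)(1-q)]_+$ gives
$$
2E\le\frac2\ell-(1+o(1))\frac{\ell^3\nu^3}{12\xi'''(1)}. \tag{10}
$$

For the reverse inequality, take $\phi$ to be the minimizer. The constant $E$ is convex in $\sqrt{c_1}$, and convergence of differentiable convex functions to a differentiable limit implies convergence of their derivatives. Hence (S1) gives $L-\ell\to0$ as $\theta\to\theta_g$. Since $\phi\le L$, the integral in Eq. (9) is at least
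$$
-\frac{L^3}4\int_0^1(\xi''-L^{-2})_+^2\ \ge\ -(1+o(1))\frac{\ell^3(\nu+C|L-\ell|)^3}{12\xi'''(1)} .
$$
The quadratic term in Eq. (9) absorbs the terms containing $|L-\ell|$, up to $O(\nu^4)$. So Eq. (10) is an equality. Squaring it and inserting Eq. (4) gives the result. ∎

### C. Absence of extensive barriers before the transition

*Proof of Theorem 2(b).* Fix a small $\delta>0$. We claim that w.h.p. every $s$ is joined to the maximizer of $X$ by a path of bounded length on which $X\ge X(s)-\operatorname{osc}(\delta)$.

If $X(s)\le\min X+\operatorname{osc}(\delta)$, a geodesic suffices. Otherwise, gradient ascent from $s$ avoids the $\delta$-ball around the minimizer. By (S3), it reaches the $\delta$-ball around the maximizer within length $2\max|X|/c$. A geodesic completes the path.

Apply the claim to the fields $X_{2\pi j/J}$, $j=1,\dots,J$, with $J$ large and fixed, and call their maximizers $s_j$. Every $s$ has $X_{2\pi j/J}(s)\ge|Z_\infty(s)|-C/J$ for some $j$, and we join it to that $s_j$. Also,
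$$
X_{2\pi(j+1)/J}(s_j)\ge\max|Z_\infty|-C/J-o(1),
$$
and we join $s_j$ to $s_{j+1}$. So, for any $\epsilon>0$, every pair $s,s'$ is joined by a path of bounded length on which
$$
|Z_\infty|\ge\min(|Z_\infty(s)|,|Z_\infty(s')|)-\epsilon .
$$

Discretizing these paths shows that, for a sufficiently large fixed $m$, the quantity
$$
\mathcal M(Z)=\max_{s,s'\in\mathcal N}\ \min_{u_1,\dots,u_m}\ \max_i\ \big[\min(|Z(s)|,|Z(s')|)-|Z(u_i)|\big]
$$
satisfies $\mathcal M(Z_\infty)\le2\epsilon$ w.h.p. Here $u_1=s,\dots,u_m=s'$ runs over chains in $\mathcal N$ with steps of length at most $\delta$.

Lemma 1 gives $\mathcal M(Z)\le3\epsilon$ w.h.p. Join consecutive points by geodesics and use Eqs. (5) and (7). All barriers are then at most $C(\epsilon+\operatorname{osc}(\delta))N/d$. ∎

### D. Proliferation of traps beyond the transition

We need many nearly optimal protocols, and a wall around each of them. The first follows by comparing the response of the landscape to two auxiliary random perturbations.

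**Lemma 2.** *Assume (B) and $\theta>\theta_g$. There is $\delta_0>0$ such that, for every $\epsilon>0$ and some $c=c(\epsilon)>0$, the set $\Omega=\{\operatorname{Re}Z\ge E-\epsilon\}$ contains w.h.p. at least $e^{cN}$ points at mutual distance at least $\delta_0$.*

*Proof.* Let $P_1,P_2$ be Gaussian fields independent of $Z$, with covariances $R/N$ and $R^2/N$. Write $\mathbb E_P$ for the average over them. The proof of Theorem 1, with $\sqrt tP_p$ placed in the constant terms of Lemma 1, shows that
$$
\mathbb E_P\max_{\mathcal S}(Y+\sqrt tP_p)\to E[\xi+tR^p]\qquad\text{for }Y=\operatorname{Re}Z\text{ and for }Y=|Z|. \tag{11}
$$

By (S1), $\phi$ is not constant. So we can choose $\delta_0>0$ such that $\lambda=2-2\delta_0^2$ satisfies $\lambda\phi(0)>2\int_0^1\phi$. Again by (S1),
$$
E[\xi+\lambda tR]=E+\tfrac12\lambda t\phi(0)+o(t),\qquad E[\xi+tR^2]\le E+t\int_0^1\phi .
$$
Fix $t>0$ so small that the first quantity exceeds the second. Since $\max|P_1|\le2$ w.h.p., we may also assume that the maximum of $\operatorname{Re}Z+\sqrt{\lambda t}P_1$ is w.h.p. attained in $\Omega$.

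Condition on $Z$, and take a maximal $\delta_0$-separated subset of $\Omega$, with $M$ points. The $\delta_0$-balls around these points cover $\Omega$. Within one ball $1+R\ge\lambda$, so
$$
\lambda(1-R)\le1-R^2 .
$$
The increments of $\sqrt\lambda P_1$ in that ball therefore have variance no larger than those of $P_2$. Apply the Sudakov–Fernique inequality in each ball, and Gaussian concentration to the $M$ maxima. This gives
$$
\mathbb E_P\max_{\Omega}(\operatorname{Re}Z+\sqrt{\lambda t}P_1)\le\mathbb E_P\max_{\mathcal S}(\operatorname{Re}Z+\sqrt tP_2)+2\sqrt{\frac{t\log M}N}.
$$
By Eq. (11) and the choice of $t$, $N^{-1}\log M$ is w.h.p. bounded away from zero. ∎

**Lemma 3.** *Assume (B) and $\theta>\theta_g$. There are $r<1$ arbitrarily close to $1$ such that, for some $\epsilon=\epsilon(r)>0$, w.h.p.*
$$
\max_{R(s,s')=r}\big(|Z(s)|+|Z(s')|\big)\le2E-3\epsilon .
$$

The proof is in App. B.

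*Proof of Theorem 2(c).* Choose $r$ in Lemma 3 with $\delta=\sqrt{2-2r}\le\delta_0/3$, and apply Lemma 2 with the corresponding $\epsilon$.

Consider the closed $\delta$-ball around each of the resulting $e^{cN}$ points. We have $|Z|\ge E-\epsilon$ at its center, and hence $|Z|\le E-2\epsilon$ on its boundary. The maximizer of $|Z|$ in the ball is therefore a local minimum of $I$. These minima are at mutual distance at least $\delta_0/3$. A path between two of them crosses a boundary, so their barrier is extensive by Eq. (5).

It remains to show that many of them are suboptimal. Suppose half of them have $|Z|\ge E-\epsilon'$. Sudakov's lower bound then gives
$$
\mathbb E_P\max_{\mathcal S}(|Z|+\sqrt tP_1)\ge E-\epsilon'+c'\sqrt t,
$$
where $c'>0$ depends only on $c$ and $\delta_0$. By Eq. (11) and (S1), the left side is at most $E+t\phi(0)/2+o(1)$. This is a contradiction if $t$, and then $\epsilon'$, are chosen small. So at least half of the minima have $|Z|<E-\epsilon'$. Decreasing $c$ completes the proof. ∎

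## V. BANG-BANG PROTOCOLS AT FINITE FIDELITY

In regime (B) the optimal fidelity is small. We now allow $N\propto d$, and measure the accuracy of a protocol by
$$
A[s]=-\frac{d-1}N\log_2I[s].
$$
For a Haar-random target and any Hamiltonian,
$$
\mathbb P(A[s]\ge a)=2^{-aN}. \tag{12}
$$
A union bound shows that w.h.p. no protocol in $\mathcal B$ has $A>1+o(1)$. This is the counting argument behind the bound of Ref. [7]. Long protocols in our model attain it.

**Theorem 3.** *Fix $\alpha>0$ and $0<\epsilon<1/6$. There are $\delta>0$ and $\theta_0<\infty$ such that, for every fixed $\theta\ge\theta_0$, the following hold w.h.p. under (A) and $N\le\alpha d$.*

*(a) $|\max_{\mathcal B}A-1|\le\epsilon$.*

*(b) The bang-bang protocols with $A\ge\frac12+\epsilon$ form clusters of Hamming diameter less than $\delta N$, at mutual Hamming distance more than $2\delta N$.*

*(c) For each fixed $a\in[\frac12+3\epsilon,1]$, at least $2^{(1-a)N}$ clusters have their best accuracy within $\epsilon$ of $a$.*

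The best protocol of a cluster cannot be improved by flipping up to $2\delta N$ bangs. Any sequence of such moves leading to another cluster passes through $A<\frac12+\epsilon$. The count in (c) is that of the random energy model [23], and (b) is an overlap gap property [24].

For $K=1$, condition (A) still forces $N=o(d)$. One control field per qubit removes this restriction: $K=\lceil n\rceil$, $\tau=n^{1/4}$, and $N\sim\alpha d$ satisfy (A). The optimal infidelity is then about $2^{-\alpha}$, which is arbitrarily small for large $\alpha$.

The proof uses Proposition 1 for higher $k$, through the following lemma, proved in App. C.

**Lemma 4.** *Given $\alpha,\epsilon_1>0$, there are $k_0$ and $\eta>0$ with the following property. Let $U_s,U_{s'}$ be fixed, with $|\operatorname{tr}(U_{s'}^\dagger U_s)^k|\le\eta$ for $1\le k\le k_0$. For independent Haar states, sufficiently large $N\le\alpha d$, and all $a\in[0,1]$,*
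$$
\mathbb P(A[s]\ge a,\ A[s']\ge a)\le2^{-(2a-\epsilon_1)N}.
$$

*Proof of Theorem 3.* Choose $\delta$ so that Hamming balls of radius $2\delta N$ contain at most $2^{\epsilon N/4}$ points. Let $\epsilon_1<\epsilon/2$ be small, depending on $\alpha$ and $\epsilon$.

By dominated convergence, $\xi_k(R)\to0$ as $\theta\to\infty$, uniformly for $R\le1-2\delta$. So for large $\theta$, Proposition 1 with $\mathcal N=\mathcal B$ shows that w.h.p. Lemma 4 applies to every pair at Hamming distance at least $\delta N$. Fix Hamiltonians with this property.

At most $2^{(1+\epsilon/4)N}$ pairs have their distance in $[\delta N,2\delta N]$. By Lemma 4, w.h.p. no such pair has both accuracies at least $(1+\epsilon)/2$. Above this level, being at distance less than $\delta N$ is therefore an equivalence relation. This proves (b).

For (c), greedily select at least $2^{(1-\epsilon/4)N}$ protocols at mutual distance more than $2\delta N$. Put $a_1=a-\epsilon/2$. From the selected protocols, form at least $\frac14 2^{(1-a+\epsilon/4)N}$ disjoint groups of size $\lceil2^{a_1N}\rceil$.

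By Eq. (12), Lemma 4, and the second moment inequality, a given group contains a protocol with $A\ge a_1$ with probability at least $\frac122^{-\epsilon_1N}$. The maximum of $\sqrt F$ over the group is 1-Lipschitz in each of $\psi_0$ and $\psi_*$. Concentration on the sphere therefore raises this probability to $1-o(1)$, at the cost of lowering $\sqrt F$ by $C\sqrt{\epsilon_1N/d}$. In the range $A\le2$,
$$
\frac{\partial A}{\partial\sqrt F}\le C_\alpha\sqrt{d/N}.
$$
The loss in accuracy is thus at most $C_\alpha\sqrt{\epsilon_1}\le\epsilon/4$.

By Markov's inequality, w.h.p. at least half of the groups contain a protocol with $A\ge a-3\epsilon/4$. These protocols lie in distinct clusters. By Eq. (12), the expected number of protocols with $A\ge a+\epsilon/2$ is $2^{(1-a-\epsilon/2)N}$, so discarding their clusters removes a vanishing fraction. This proves (c). Part (a) follows from (c) with $a=1$ and Eq. (12). ∎

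## VI. CONCLUSION

### A. Summary of the main results

In regime (B), the optimal fidelity of the weakly driven GUE model is set by the mixed $p$-spin glass of Eq. (3). For fixed-power protocols, the landscape becomes glassy at $T_g=16/(9\pi g^2)$. For long bang-bang protocols in regime (A), it has exponentially many traps for all $N=O(d)$.

### B. Physical significance

The transition occurs after a number of golden-rule transitions of order one: at $T_g$ their mean is $\xi'(1)=256/(27\pi^2)\approx0.96$. Shorter protocols act mainly through processes of low order, and the linear term of the spin model prevents extensive barriers. Longer protocols reach higher fidelities through interference among processes of high order, and the same terms frustrate the control variables. A traversable landscape and a glassy one thus occur for the same Hamiltonians, states, and number of control variables.

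### C. Outlook

Our results require large dimension and weak drive. They do not cover the single-qubit version of the suggestion in Ref. [6], or the local spin chain of Ref. [5]. For bang-bang protocols we have proved that a glass phase exists, but have not located its boundary. We also make no claim about the running time of general optimization algorithms.

For Haar-random states and bounded control operators, the Hamiltonians enter our proofs only through Proposition 1. Extending the results to other chaotic systems therefore comes down to an estimate on their Loschmidt echoes.

## APPENDIX A: PROOF OF PROPOSITION 1

Write $(U_{s'}^\dagger U_s)^k$ as a propagator $\mathcal U(2kT,0)$ along a contour with $2k$ legs. The physical time $t(u)$ runs from $0$ to $T$ on odd legs and back on even legs. The generator is
$$
-i\Big[t'(u)H_0+\sum_\mu f_\mu(u)V_\mu\Big].
$$
On leg $i$ the vector $f$ equals $f^i(t)$, where $f^i=gs/\sqrt K$ for odd $i$ and $f^i=-gs'/\sqrt K$ for even $i$. We extend $f^i$ by zero outside $[0,T]$. These step functions satisfy
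$$
\int|f^i|^2=\theta,\qquad|f^i|^2\le\frac\theta\tau,\qquad\int|f^i(t+\Delta)-f^i(t)|^2dt\le\frac{4\theta|\Delta|}\tau. \tag{A1}
$$
In particular, $\Lambda=\int|f|\,du\le2k\sqrt{\theta T}$. Put $\Phi=\operatorname{tr}\mathcal U(2kT,0)$.

### 1. Removing the finite dimension

Condition on $H_0$. By Duhamel's formula, $\Phi$ is $(\Lambda/d)$-Lipschitz in the standard Gaussian variables that define the $V_\mu$. Concentration and a union bound show that the largest value of $|\Phi-\mathbb E\Phi|$ over pairs in $\mathcal N$ is of order $\sqrt{T(1+\log|\mathcal N|)}/d$.

For $D=d,2d,4d,\dots$, let $\Phi_D$ be the mean of $\Phi$ for GUE matrices $V_\mu$ of size $D$ and drift $H_0\otimes1_{D/d}$. To compare $\Phi_D$ with $\Phi_{2D}$, work in dimension $2D$ and put $J=1_D\oplus(-1_D)$. Give the entry $(a,b)$ of each $V_\mu$ the variance $(1+xJ_{aa}J_{bb})/2D$. The mean of $\Phi$ is then $\Phi_{2D}$ at $x=0$ and $\Phi_D$ at $x=1$. Gaussian integration by parts gives
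$$
\frac{d\,\mathbb E\Phi}{dx}=-\iint_{u<w}f(u)\cdot f(w)\;\mathbb E\Big[\operatorname{tr}\big(J\mathcal U(w,u)\big)\operatorname{tr}\big(J\mathcal U(u,0)\mathcal U(2kT,w)\big)\Big].
$$
Exchanging the two blocks preserves the law of the Hamiltonians and reverses $J$. So both traces have mean zero. By the Gaussian Poincaré inequality, each has variance at most $\Lambda^2/D^2$. Hence $|\Phi_{2D}-\Phi_D|\le\Lambda^4/2D^2$, and summing gives $|\Phi_D-\Phi_d|\le CT^2/d^2$ for all $D$.

Now replace the ordered eigenvalues of the drift by the quantiles of $\rho$, and let $D\to\infty$. By Duhamel's formula, this replacement costs at most $2kT$ times the 1-Wasserstein distance between the spectral measure of $H_0$ and $\rho$. The mean square of that distance is at most $Cn/d^2$ [25, Corollary 4]. This gives the term $T\sqrt n/d$, which also dominates $T^2/d^2$.

### 2. Noncrossing diagrams

We may take $D\to\infty$ term by term in the Dyson series, since the norms $\|V_\mu\|$ have exponential moments bounded uniformly in $D$. Only noncrossing Wick pairings survive.

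Each pair is a chord $c=(u_c<w_c)$ of the contour. Put $\Delta_c=t(w_c)-t(u_c)$ and $y_c=\Delta_c-\sum_{c'}\Delta_{c'}$, where $c'$ runs over the chords directly inside $c$. The map $\Delta\mapsto y$ has determinant one, and $|\Delta|_\infty\le\sum_c|y_c|$. Each face of the diagram contributes a trace of the drift evolution. The limit is therefore
$$
\Phi_\infty=\sum_{j\ge0}(-1)^j\sum_{\pi}\int_{\text{ordered}}\hat\rho\Big(-\sum_cy_c\Big)\prod_{c\in\pi}\hat\rho(y_c)\,f(u_c)\cdot f(w_c). \tag{A2}
$$
Here $\pi$ runs over noncrossing pairings of $2j$ ordered contour points, and $\hat\rho(y)=\int\rho\,e^{-i\omega y}d\omega=O((1+|y|)^{-3/2})$.

Fix $\pi$ and the legs $i_c,i_c'$ carrying the ends of each chord. There are at most $C^j$ choices. Use $t_c=t(u_c)$ and $\Delta_c$ as variables. The integral over the $t_c$ is
$$
\mathcal J(\Delta)=\int d^jt\;\chi(t,\Delta)\prod_cf^{i_c}(t_c)\cdot f^{i_c'}(t_c+\Delta_c),
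$$
where $\chi$ enforces the order of the endpoints. It fixes the order of the left endpoints among themselves, and likewise of the right endpoints. The Cauchy–Schwarz inequality thus gives
$$
|\mathcal J(\Delta)|\le(2k\theta)^j/j!. \tag{A3}
$$

By Eq. (A1), replacing each $f^{i_c'}(t_c+\Delta_c)$ by $f^{i_c'}(t_c)$ costs at most $C^j(|\Delta|_\infty/\tau)^{1/2}$. The region where two of the $t_c$ are within $2|\Delta|_\infty$ then contributes at most $C^j|\Delta|_\infty/\tau$.

Outside this region, $\chi=\chi_0(t)\chi_1(\Delta)$. The factor $\chi_0$ imposes the order between endpoints of different chords, evaluated at $\Delta=0$. The factor $\chi_1$ concerns only chords with both ends on one leg. It requires $\Delta_c>0$ on odd legs and $\Delta_c<0$ on even legs.

Let $\mathcal J_0=\int d^jt\,\chi_0\prod_cf^{i_c}(t_c)\cdot f^{i_c'}(t_c)$, which also obeys Eq. (A3). Combining the bounds,
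$$
|\mathcal J(\Delta)-\mathcal J_0\chi_1(\Delta)|\le C^j\min\Big\{\frac1{j!},\Big(\frac{|\Delta|_\infty}\tau\Big)^{1/2}\Big\}\le\frac{C^j}{(j!)^{1/3}}\Big(\frac{|\Delta|_\infty}\tau\Big)^{1/3}.
$$
Since $\int|\hat\rho(y)|(1+|y|^{1/3})\,dy<\infty$, replacing $\mathcal J$ by $\mathcal J_0\chi_1$ throughout Eq. (A2) costs $O(\tau^{-1/3})$, uniformly in $s$ and $s'$.

### 3. Summing the diagrams

If $\chi_0\not\equiv0$, a chord with both ends on one leg encloses no other chord, so $y_c=\Delta_c$ for such a chord. Insert $\hat\rho(-\sum y_c)=\int\rho\,e^{i\omega\sum y_c}d\omega$. The integrals over the $y_c$ then factorize.

A chord between different legs gives $\int\hat\rho(y)e^{i\omega y}dy=\gamma(\omega)$. A chord within an odd or even leg gives $\sigma_+$ or $\sigma_-$, where
$$
\sigma_\pm=\int_{\pm y>0}\hat\rho(y)e^{i\omega y}dy,\qquad \sigma_++\sigma_-=\gamma .
$$

Hence $\Phi_\infty=\int\rho\,M_k(T)\,d\omega+O(\tau^{-1/3})$. Here $M_k(t)$ is the absolutely convergent sum over noncrossing configurations of equal-time chords at times below $t$. A chord has weight $-\gamma f^i\cdot f^{i'}dt$ between different legs, and $-\sigma_\pm|f^i|^2dt$ within one leg.

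To differentiate $M_k$, consider the latest chord. Its ends lie next to the $k$ turning points that join legs $2l-1$ and $2l$. There are two cases.

- Both ends lie next to one turning point. The other chords are then unconstrained. The total weight is $-(\sigma_+|f^1|^2+\sigma_-|f^2|^2+\gamma f^1\cdot f^2)$.
- The chord joins two turning points whose indices differ by $l$, which can happen in $k-l$ ways. The four choices of legs have total weight $-\gamma|f^1+f^2|^2$. The other chords split into two independent configurations, contributing $M_lM_{k-l}$.

Therefore
$$
\dot M_k=-\frac k2\gamma|f^1+f^2|^2\Big(M_k+\sum_{l=1}^{k-1}M_lM_{k-l}\Big)-\frac k2(\sigma_+-\sigma_-)\big(|f^1|^2-|f^2|^2\big)M_k .
$$
The last term multiplies $M_k$ by the $k$th power of a common integrating factor. That factor equals one at $t=T$, because $\|s\|=\|s'\|$. What remains is Eq. (2) in the variable $x=\gamma\int_0^t|f^1+f^2|^2$, which reaches $2\theta\gamma(1-R)$ at $t=T$. Thus $\Phi_\infty=\xi_k(R)+O(\tau^{-1/3})$. ∎

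## APPENDIX B: PROOF OF LEMMA 3

For $\kappa=\cos(\varphi-\varphi')$, define
$$
M(r,\kappa)=\limsup_{N\to\infty}\mathbb E\max_{R(s^1,s^2)=r}\big[X_\varphi(s^1)+X_{\varphi'}(s^2)\big].
$$
It suffices to find $r$ arbitrarily close to $1$ with $M(r,\kappa)<2E$ for all $\kappa\in[-1,1]$. Indeed, continuity in the angles makes the inequality uniform, and concentration gives the lemma for $Z_\infty$. To pass to $Z$, apply Lemma 1 to the pairs in $\mathcal N$ with $|R-r|\le2d^{-2}$, and use Eq. (7).

For $\kappa\le0$, the field $X_\varphi+X_{\varphi'}$ has the law of $\sqrt{2+2\kappa}\,X$. Hence $M\le\sqrt2E+\operatorname{osc}(\sqrt{2-2r})<2E$ for all $r$ near $1$. From now on $\kappa\in(0,1]$. We also drop the constant term $c_0$ from $\xi$.

### 1. A two-replica bound

Let $m\ge0$ be nondecreasing and integrable on $[0,1)$. Put
$$
v_\pm(q)=\xi'(q)\pm\kappa\xi'(\min(q,r)),\qquad b_\pm(q)=B-\int_q^1m\,dv_\pm ,
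$$
where $B$ is such that $b_+(0)>0$. Following Ref. [20], we show that
$$
M(r,\kappa)\le2\mathcal Q(1/b_+)-\frac{(1-\kappa)c_1}2\Big(\frac1{b_+(0)}-\frac1{b_-(0)}\Big). \tag{B1}
$$

By approximation in $L^1$, assume that $m=m_l$ on $[q_{l-1},q_l)$, where $0<m_1<\dots<m_k$ and the points $0=q_0<\dots<q_k=1$ include $r$.

Take a tree of depth $k$. Label the children of each vertex at depth $l-1$ by the points of an independent Poisson process of intensity $m_le^{-m_lu}du$. For a leaf $\mathbf i$, let $u_{\mathbf i}$ be the sum of the labels along its path.

Adding independent copies of a variable $\Xi$ to the points of such a process shifts its maximum, in law, by $m_l^{-1}\log\mathbb Ee^{m_l\Xi}$. Suppose $\Xi_{\mathbf i}$ is a function of independent marks along the path to $\mathbf i$. Then $\mathbb E\max(u_{\mathbf i}+\Xi_{\mathbf i})-\mathbb E\max u_{\mathbf i}$ is obtained by applying this operation for $l=k,\dots,1$ and averaging over the mark at the root.

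For two leaves whose last common ancestor has depth $l$, set $Q^{11}=Q^{22}=q_l$ and $Q^{12}=Q^{21}=\min(q_l,r)$. Let $\kappa_{11}=\kappa_{22}=1$ and $\kappa_{12}=\kappa_{21}=\kappa$. Using sums of Gaussian marks, construct two independent families:

- vectors $Y^1_{\mathbf i},Y^2_{\mathbf i}\in\mathbb R^N$, whose $N$ coordinates are independent with covariance $\kappa_{ab}\xi'(Q^{ab})$;
- scalars $\Theta_{\mathbf i}$ with covariance $N\sum_{ab}\kappa_{ab}[Q^{ab}\xi'(Q^{ab})-\xi(Q^{ab})]$.

Compare the processes
$$
N\big[X_\varphi(s^1)+X_{\varphi'}(s^2)\big]+\Theta_{\mathbf i}\qquad\text{and}\qquad Y_{\mathbf i}^1\cdot s^1+Y_{\mathbf i}^2\cdot s^2 .
$$
With $R^{ab}$ the overlaps between two pairs of protocols, the first covariance minus the second is
$$
N\sum_{ab}\kappa_{ab}\big[\xi(R^{ab})-\xi(Q^{ab})-\xi'(Q^{ab})(R^{ab}-Q^{ab})\big].
$$
This is nonnegative because $\xi$ is convex on $\mathbb R$, and it vanishes on the diagonal. By Slepian's inequality, after adding $u_{\mathbf i}$ to both processes, the expected maximum of the first is at most that of the second.

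The second process is at most $BN+(|Y^+|^2+|Y^-|^2)/2B$. Here $Y^\pm=(Y^1\pm Y^2)/\sqrt2$ are independent, with variance profiles $v_\pm$. For a centered Gaussian $h$ of variance $v$,
$$
\frac1m\log\mathbb Ee^{m(y+h)^2/2b}=\frac{y^2}{2(b-mv)}+\frac1{2m}\log\frac b{b-mv}.
$$
The term $\Theta$ contributes $N\int_0^1qb_+'\,dq=N(B-\int_0^1b_+)$. Iterating and subtracting this contribution gives
$$
M(r,\kappa)\le\int_0^1b_++\frac12\sum_\pm\Big[\frac{v_\pm(0)}{b_\pm(0)}+\int_0^1\frac{dv_\pm}{b_\pm}\Big].
$$
Since $b_-\ge b_+$, $v_++v_-=2\xi'$, and $v_-(0)=(1-\kappa)c_1$, Eq. (B1) follows.

### 2. Choice of parameters

Take $\phi,\zeta,G$ from (S2), and let $S\subset[0,1)$ be the support of $d\zeta$. It is nonempty because $\theta>\theta_g$. Since $G(0)=c_1>0$, (S2) implies that $q_*=\min S>0$ and that $G=0$ on $S$. Define
$$
b(q)=\frac1{\phi(1)}-\int_q^1\zeta\xi''.
$$
Integration by parts gives $b-1/\phi=-\int_q^1\zeta G'=\zeta G$. Thus $b=1/\phi$ on $[0,q_*]\cup S\cup\{1\}$, and in particular $b(0)>0$.

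On each complementary interval, $\zeta$ is a positive constant, $G$ vanishes at both ends, and $\int G=0$. On such an interval, therefore,
$$
\int b=\int\frac1\phi,\qquad\int\xi''\phi=\int\frac1\phi+\int G'\phi=\int\frac1\phi,\qquad\int\frac{\xi''}b=\frac{[\log b]}\zeta=\int\frac1\phi .
$$
It follows that $\mathcal Q(1/b)=\mathcal Q(\phi)=E$.

Let $r>q_*$ and $B=1/\phi(1)$. Take $m=\zeta/(1+\kappa)$ on $[0,r)$ and $m=\zeta$ on $[r,1)$. Then $b_+=b$ and $b_-(0)>b_+(0)$. So Eq. (B1) gives $M(r,\kappa)<2E$ for $0<\kappa<1$.

For $\kappa=1$, multiply $m$ on $[0,r)$ by $1+x$. The result is still nondecreasing for small $x$ of *either sign*; a similar freedom is used in Ref. [26]. Now $b_+=b-x(b(r)-b)_+$, and
$$
\frac d{dx}2\mathcal Q(1/b_+)\Big|_{x=0}=\int_0^r\Big[\frac{c_1}{b(0)^2}+\int_0^q\frac{\xi''}{b^2}-q\Big]b'(q)\,dq .
$$
If this derivative is nonzero, then $M(r,1)<2E$.

Suppose instead that it vanishes for all $r$ near $1$. Since $b'>0$ there, the bracket vanishes, and so $b^2=\xi''$. Hence $\zeta=b'/\xi''=\xi'''/(2\xi''^{3/2})$ near $1$. But Eq. (4) gives
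$$
2\xi''(1)\xi''''(1)-3\xi'''(1)^2=\theta^6\Big[60-3\Big(\frac{256}{15\pi}\Big)^2\Big]<0 .
$$
So $\zeta$ would be strictly decreasing near $1$, contradicting the concavity of $\phi$. ∎

## APPENDIX C: PROOF OF LEMMA 4

Put $W=U_{s'}^\dagger U_s$ and $f=1-2^{-aN/(d-1)}$, so that $A\ge a$ means $F\ge f$. We split at $N=\alpha_0d$, with $\alpha_0$ small.

*Case $N\le\alpha_0d$.* Fix a small $x$ and take $\eta\le x$. By Eq. (6), $|\langle\psi_{s'}|\psi_s\rangle|\le2x$ except with probability $Ce^{-cdx^2}$. This is at most $C4^{-N}$ if $\alpha_0$ is small.

Outside this exceptional event, $F[s]+F[s']\le(1+2x)|\Pi\psi_*|^2$, where $\Pi$ projects onto the span of $\psi_s$ and $\psi_{s'}$. For a projector of rank two,
$$
\mathbb P(|\Pi\psi_*|^2\ge y)=(1-y)^{d-2}\big(1+(d-2)y\big).
$$
At $y=2f/(1+2x)$ this is at most $CN\,2^{-(2a-Cx-C\alpha_0)N}$. Choosing $x$, and then $\alpha_0$, small proves the claim.

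*Case $\alpha_0d\le N\le\alpha d$.* The vector $\chi=U_{s'}^\dagger\psi_*$ is Haar distributed and independent of $\psi_0$. The two amplitudes are $\langle\chi|\psi_0\rangle$ and $\langle\chi|W|\psi_0\rangle$, so their joint law depends only on the spectrum of $W$. If $W$ is replaced by an independent Haar unitary $W'$, the amplitudes become independent.

Fix a new $x>0$, and take $k_0$ large and $\eta$ small. By the Erdős–Turán inequality, the ordered eigenphases of any unitary satisfying the moment condition are within $x/2$ of equally spaced angles. For large $d$, the matrix $W'$ satisfies that condition with probability at least $1/2$. In that event, some conjugate of $W'$ is within $x$ of $W$ in operator norm. Consequently,
$$
\mathbb P(F[s]\ge f,\ F[s']\ge f)\le2(1-f)^{d-1}\big(1-(\sqrt f-x)_+^2\big)^{d-1}\le2\cdot4^{-aN}e^{C_\alpha xd}.
$$
Since $d\le N/\alpha_0$, a sufficiently small $x$ proves the claim. ∎
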